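# Trading Comparisons for Rounds: Sorting Large Objects in the Congested Clique

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local computation is free in the Congested Clique, and we ask how much it is worth for sorting. Each of $n$ nodes holds objects of various sizes, $O(n)$ words of $w=\Theta(\log n)$ bits in total. A black-box comparator implements a total order on all strings. Each node may call it $Q\ge n^3$ times, on strings of its choice.

Let $H$ be the largest integer in $[1..n]$ such that at least $H$ objects have at least $H+(\log Q)/w$ words, with $H=1$ if there is none. For every sequence of sizes and every such $Q$, we prove that sorting takes
$$\Theta\!\left(\frac{\log n}{\log (2n/H)}\right)\text{ rounds deterministically,}\qquad \Theta\!\left(\frac{\log n}{\log (n/H)+\log\log n}\right)\text{ rounds with randomization.}$$
Thus $Q$ calls are worth as much as deleting $\log Q$ bits from every object. The lower bounds allow arbitrary messages and unlimited memory. As a special case, we close the gap between the $O(\log n)$ and $\Omega(\log n/\log\log n)$ bounds of Golan and Kraus for objects of $O(n)$ words.

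## 1 Introduction

The Congested Clique [LPPP03] consists of $n$ nodes that work in synchronous rounds. In one round, each pair of nodes exchanges $O(\log n)$ bits. An algorithm is charged for its rounds only, and a node may compute as much as it likes between them.

Lenzen [Len13] showed that $n^2$ one-word keys can be sorted in $O(1)$ rounds. Golan and Kraus [GK25] introduced the Large Object Sorting problem, in which the keys have different sizes that add up to $O(n^2)$ words. They sort objects of $O(n^{1-\varepsilon})$ words in $O(2^{2/\varepsilon})$ rounds. For objects of $O(n)$ words they give an $O(\log n)$-round algorithm, and an $\Omega(\log n/\log\log n)$ lower bound for comparison-based algorithms. In contrast, they sort strings of any length in $O(1)$ rounds when the order is lexicographic.

Their lower bound assumes that a node compares an object only after receiving it. But a node with free local computation and a comparison procedure can also compare strings that nobody sent to it. For example, it can receive part of an object and try every completion. Does this save rounds, and how many comparisons does a given saving require? We answer this for every sequence of object sizes, up to a constant factor in the number of rounds.

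**Sorting with a budget of comparisons (Section 3).** We give a deterministic algorithm that uses $Q$ calls per node to discount about $\log Q$ bits of every object. Nodes replicate the remaining parts, enumerate their completions, and turn the objects into order-preserving codewords. The codewords are then sorted as strings.

**Randomized sorting (Section 4).** We give a randomized algorithm that takes $O(\log n/\log\log n)$ rounds with polynomially many calls. It is needed only when many objects remain almost as large as a node's input after the discount.

**Lower bounds (Section 5).** We show that these algorithms are optimal. Since the first one splits and re-encodes objects, a matching bound cannot treat objects as indivisible. We first hide the input among decoys, which neutralizes guessing. For deterministic algorithms, we then build an adversary that tracks what *fraction* of each object each node knows.

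**The input model.** A word has $w$ bits, where $\log n\le w=O(\log n)$. An object is a nonempty string of words, and its size is its number of words. Each object starts at one *home node*. Each node starts with at most $cn$ words, for a constant $c\ge1$. The *profile* of an input lists the sizes and home nodes of its objects.

All nodes have access to the same *comparator*, an oracle for an unknown total order $\prec$ on all nonempty strings of at most $cn$ words. An algorithm has *budget* $Q$ if no node ever makes more than $Q$ calls. Memory, other local computation and the contents of messages are unrestricted. Every algorithm is charged at least one round.

### 1.1 Related Work

**Large objects.** The closest work is [GK25]. Charalampopoulos, Gorbachev, Kociumaka and Pissis [CGKP26] recently sorted variable-size objects in a constant number of Massively Parallel Computation rounds, when the sizes are at most the square root of the local memory. In external memory, keys of different sizes were studied by Arge et al. [AFGV97] and Bender et al. [BGM+20].

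**Parallel comparisons.** In Valiant's model [Val75], sorting $N$ elements with $p\ge N$ comparisons per round takes $\Theta(\log N/\log(1+p/N))$ rounds [AAV86]. Randomization does not improve this bound [AA88], whereas in our setting it can save a factor of $\log\log n$. For keys of equal size, bounds of the form $O(\log N/\log g)$, with $g$ keys per processor, are due to Chvátal [Chv92] and Goodrich [Goo99].

**Unrestricted messages.** Sorting lower bounds usually assume indivisible keys. Farhadi et al. [FHLS19] removed this assumption in external memory, conditionally on a network coding conjecture. In the Congested Clique, superconstant lower bounds for explicit problems face a circuit complexity barrier [DKO14]. Our bounds avoid that barrier because the order is an oracle. They say nothing about any particular explicit order.

### 1.2 Our Contribution

**Problem 1 (Black-Box Large Object Sorting).** The nodes receive objects $B_1,\dots,B_k$ and access to a comparator. The home node of each $B_j$ must output $\mathsf{rank}(B_j)$, the number of distinct input objects that precede $B_j$.

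Given a profile and a budget $Q$, let $\lambda=(\log Q)/w$ and
$$H=\max\big(\{1\}\cup\{j\in[1..n] : \text{at least } j \text{ objects have size at least } j+\lambda\}\big).$$
In other words, $H$ is the $h$-index of the sizes after $\lambda$ is subtracted from each, clipped to $[1..n]$.

**Theorem 2 (Deterministic Sorting).** For every profile and every budget $Q\ge n^3$, the deterministic round complexity of Problem 1 is $\Theta(\log n/\log(2n/H))$.

**Theorem 3 (Randomized Sorting).** For every profile and every budget $Q\ge n^3$, the randomized round complexity of Problem 1 is $\Theta(\log n/(\log(n/H)+\log\log n))$. The algorithm is always correct and meets the bound with probability at least $1-1/n$. The lower bound holds for success probability $2/3$, even with shared randomness.

The algorithms need no advance knowledge of the profile, and the lower bounds hold even if all nodes know it. The constants depend only on the constants of the model. Substituting into the theorems gives the following.

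**Corollary 4.**

1. For $n$ objects of $n$ words and $n^3\le Q\le 2^{0.99nw}$, the complexity is $\Theta(\log n)$ deterministically and $\Theta(\log n/\log\log n)$ with randomization.
2. For the same objects and $Q=2^{(1-\delta)nw}$, where $1/n\le\delta\le1/2$, the deterministic complexity is $\Theta(\log n/\log(2/\delta))$.
3. For $Q=n^3$ and objects of at most $n^{1-\varepsilon}$ words, where $1/\log n\le\varepsilon\le 1$, the worst-case deterministic complexity is $\Theta(1/\varepsilon)$.
4. With an unlimited budget, every input is sorted in $O(1)$ rounds.

For $Q=n^3$ our algorithms compare only input objects. Conversely, an algorithm that compares only input objects needs only polynomially many calls. Hence the first item closes the gap in [GK25]: their upper bound is tight for deterministic algorithms, and their lower bound is attained by a randomized one. The last item does not contradict their lower bound, because it compares strings outside the input.

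## 2 Preliminaries

We write $[i..j]=\{i,\dots,j\}$, and $|B|$ for the size of $B$. Logarithms are binary, and $n$ is sufficiently large. The *handle* of an object consists of its index, size and address, and takes $O(1)$ words. Our algorithms break ties between equal objects by index until their last step.

**Routing.** We use the following known primitives.

**Lemma 5.** If each node holds $O(n)$ words of the data in question, then each of these tasks takes $O(1)$ deterministic rounds.

1. Delivering messages, when each node sends and receives $O(n)$ words, and sorting records of $O(1)$ words [Len13].
2. *Reading*: each node obtains the words stored at $O(n)$ addresses of its choice, however many nodes ask for the same address [GK25].
3. Computing the lexicographic ranks of a collection of strings of words, with equal ranks for equal strings [GK25].

Prefix sums also take $O(1)$ rounds, since each node can broadcast its local sum. In particular, the nodes can compute $k$ and $H$ in $O(1)$ rounds.

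**Lemma 6.** Consider a sequence of handles, $O(n)$ per node and possibly with repetitions, whose objects have total size $O(n^2)$. In $O(1)$ rounds it can be cut into $n$ consecutive segments of total size $O(n)$ each, so that the $j$th node has copies of the objects of the $j$th segment.

*Proof.* Let $W$ be the total size. Use prefix sums to find where each object starts in the concatenation. Give the $j$th node the handles of the objects that start in the $j$th interval of length $\lceil W/n\rceil$. These objects have at most $\lceil W/n\rceil+cn$ words, which the node reads. ∎

**Lemma 7.** If each input object names at most one input object as its partner, then all objects can be compared with their partners in $O(1)$ rounds and $O(n)$ calls per node.

*Proof.* For every named object $B$, form a list of $B$ followed by the objects that named it. Concatenate the lists by sorting handles. Each object appears at most twice, so Lemma 6 applies. Only the first list that meets a segment can have its leading object outside the segment, and the node reads that object. ∎

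**Parallel sorting.** A *$g$-sorter* sorts at most $g$ wires. A layer of a network consists of sorters on disjoint sets of wires.

**Lemma 8 ([AKS83, Chv92]).** For all $k$ and $g\ge2$, there is a sorting network of $g$-sorters with $k$ wires and $O(1+\log k/\log g)$ layers.

**Lemma 9 ([AA88]).** Let $p\ge N$. A randomized algorithm that always sorts $N$ elements correctly, using at most $p$ comparisons per round, takes $\Omega(\log N/\log(1+p/N))$ expected rounds on some input order.

## 3 Sorting with a Budget of Comparisons

In this section we prove the upper bound of Theorem 2. Let
$$\tau=\lfloor \log(Q/n^3)/w\rfloor,\qquad g=\lceil 2n/H\rceil .$$
Then $\tau\ge0$, $\lambda-\tau<4$, $2\le g\le 2n$ and $gH\le 3n$.

For a string $B$ let $\tau_B=\min\{\tau,|B|\}$. The *head* of $B$ is $B$ without its last $\tau_B$ words. A *completion* of $B$ is a string with the same size and the same head. So $B$ has $2^{\tau_Bw}$ completions, and is one of them.

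An object is *big* if its head has more than $\max\{c,6\}\cdot H$ words, and *small* otherwise. There are at most $H$ big objects. Indeed, if $H=n$ there are none. If $H<n$, then all but at most $H$ objects have size less than $H+1+\lambda$, so their heads are shorter than $H+5\le6H$.

### 3.1 Sorting Groups of at Most $g$ Objects

We first encode the small objects of a group, using the alphabetic code construction of Gilbert and Moore [GM59].

**Lemma 10.** Let $G$ be a group of at most $g$ objects. Each small $B\in G$ has a codeword of $O(|B|)$ words with the following properties.

1. Equal objects have equal codewords. If $B\prec B'$, then the codeword of $B$ is lexicographically smaller than that of $B'$.
2. The codeword is computable with at most $g2^{\tau w}$ calls from $B$ and the sizes and heads of the small objects of $G$.

*Proof.* Let $\mathcal C$ be the set of all completions of small objects of $G$. Give each $A\in\mathcal C$ the weight $\omega(A)=2^{-\tau_Aw-\lceil\log g\rceil}$. The completions of one object weigh at most $1/g$ together, so the total weight is at most $1$. Define
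$$F(B)=\sum_{A\in\mathcal C,\ A\prec B}\omega(A),\qquad I(B)=[F(B),\,F(B)+\omega(B))\subseteq[0,1).$$
If $B\prec B'$, then $F(B')\ge F(B)+\omega(B)$, so $I(B)$ lies to the left of $I(B')$.

The interval $I(B)$ contains a dyadic interval of length $\omega(B)/2$. The codeword is the binary address of the leftmost such interval, padded with zeros to a whole number of words. The address has $\tau_Bw+\lceil\log g\rceil+1=O(|B|w)$ bits. Of two disjoint dyadic intervals, neither address is a prefix of the other, and the left one is smaller. This proves the first property. For the second, enumerate $\mathcal C$ and compare each of its strings with $B$. ∎

> **Algorithm 1: Sorting disjoint groups**
>
> *Input:* a partition of the handles into groups of at most $g$ handles.
>
> 1. Sort the handles by group and apply Lemma 6.
> 2. For each group that it holds only in part, a node reads the handles of the group and the heads of its small objects.
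> 3. Each node computes the codewords of the small objects in its segment.
> 4. Rank all the codewords as strings.
> 5. Distribute evenly among the nodes the pairs that consist of a big object and another object of its group. Each node reads and compares its pairs, and broadcasts the outcomes.
> 6. For each group that meets its segment, a node reads the ranks of the group's codewords and deduces the order of the group.

**Lemma 11.** Algorithm 1 sorts all the groups in $O(1)$ rounds, with $O(Q/n)$ calls per node.

*Proof.* **Correctness.** Two small objects of a group are ordered by their codewords. Every other pair in the group is compared in step 5.

**Complexity.** A node holds at most two groups in part, so in step 2 it reads $O(g+gH)=O(n)$ words. It holds $O(n)$ objects, so step 3 takes $O(ng2^{\tau w})=O(Q/n)$ calls. Its codewords have $O(n)$ words in total, so Lemma 5 applies in step 4. Step 5 has at most $gH\le3n$ pairs, which can be numbered using prefix sums. Each node therefore reads $O(1)$ objects and broadcasts $O(1)$ words. In step 6 each node reads $O(n)$ ranks. ∎

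### 3.2 Sorting All the Objects

*Proof of the upper bound of Theorem 2.* Place the handles on the wires of the network of Lemma 8. Simulate each layer by Algorithm 1, and route the handles to their new wires. Since $k\le cn^2$, there are $O(\log n/\log(2n/H))$ layers. Each node makes $O((Q/n)\log n)=o(Q)$ calls.

Finally, use Lemma 7 to compare each object with its predecessor in the sorted sequence. Prefix sums over the outcomes give the ranks, which are sent to the home nodes. ∎

## 4 Randomized Sorting

The upper bound of Theorem 3 follows by choosing the faster of the algorithm of Section 3 and the following one.

**Lemma 12.** There is a randomized algorithm with budget $n^3$ that always solves Problem 1, and takes $O(\log n/\log\log n)$ rounds with probability at least $1-1/n$.

The algorithm is a sample sort [FM70]. Objects descend a search tree in random batches, as in the multi-search of Goodrich, Sitchinava and Zhang [GSZ11]. A node needs many rounds to load the splitters of one tree vertex, so it loads them once and serves that vertex throughout.

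Let $d=\lfloor\sqrt{\log n}\rfloor$ and $\sigma=\lceil\log n\rceil$. Let $L$ be the largest integer with $d^L\le n/\log^3n$, and let $D=d^L$. Then $L=O(\log n/\log\log n)$ and $D\ge n/\log^{3.5}n$. An object is *heavy* if its size exceeds $n/\log n$, and *light* otherwise. All uses of Section 3 below have $Q=n^3$.

> **Algorithm 2: Randomized sorting**
>
> 1. Each of $D\sigma$ nodes independently picks a uniformly random word of the input and reads the object that contains it. Sort this sample using Section 3.
> 2. The sample objects in positions $\sigma,2\sigma,\dots,(D-1)\sigma$ are the *splitters*. They define $D$ buckets, each closed on the right. These are the leaves of a complete $d$-ary search tree of depth $L$.
> 3. For $i\in[0..L-1]$, assign $a_i=\lfloor n/(Ld^i)\rfloor$ nodes as *servers* to each vertex of depth $i$, using every node at most once. Each server reads and keeps the $d-1$ splitters of its vertex.
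> 4. Each object independently picks a uniform delay $\theta\in[1..L]$. At time $\theta+i$, a server of its current vertex, at depth $i$, reads it and determines its next vertex.
> 5. Sort the heavy objects of each bucket by a sorting network. Locate each light object among the heavy objects of its bucket by binary search.
> 6. Sort all the light objects using Section 3, and combine the two orders.

*Proof of Lemma 12.* **Correctness.** After step 5, every object knows the number $j$ of heavy objects before it, by prefix sums over the buckets. Give a heavy object the label $(j,\infty)$. Give a light object the label $(j,j')$, where $j'$ is its position among the light objects. Sorting the labels sorts the objects. Ranks are then computed as in Section 3.2.

**Bucket sizes.** Concatenate the objects in sorted order, obtaining $W\le cn^2$ words. An interval of $\lceil40W/D\rceil$ words receives at least $40\sigma$ samples in expectation. By a Chernoff bound, it receives at most $\sigma$ samples with probability at most $n^{-5}$. With probability $1-O(n^{-3})$ this happens for no such interval. Apart from its right splitter, a bucket contains at most $\sigma$ samples. Hence every bucket has total size at most $\lceil40W/D\rceil+cn=O(n^2/D)$.

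**Server loads.** Assume these bucket sizes. The objects that pass through a vertex of depth $i$ have total size $O(n^2/d^i)$. The size that arrives at a given time is a sum of independent terms in $[0,cn]$, with expectation $O(n^2/(Ld^i))=O(na_i)$. Since $a_i\ge\log n$, a Chernoff bound shows that it is $O(na_i)$ except with probability $n^{-5}$. We take a union bound over vertices and times. Sorting the handles by vertex and taking prefix sums then assigns $O(n)$ words to each server.

The nodes check the loads before each time step, and the bucket sizes after step 4. If a bound fails, they run the algorithm of Section 3 instead.

**Complexity.** The sample has $O(n/\log^2n)$ objects, and light objects have size at most $n/\log n$. So both uses of Section 3 have $H\le n/\log n$ and take $O(\log n/\log\log n)$ rounds. Step 3 takes $O(d)$ rounds, and step 4 takes $O(L)$ rounds. A bucket contains $O(\log^{4.5}n)$ heavy objects, so step 5 takes $O(\log\log n)$ rounds by Lemmas 7 and 8. Each node makes $o(n^3)$ calls. ∎

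## 5 Lower Bounds

Fix a profile, a budget $Q$ and an $r$-round algorithm. We count the delivery of the input as round 1, which changes $r$ by at most a factor of two. Each round ends with local computation. A node *presents* a string when it passes that string to the comparator.

Let $q=n/H$. If $q>n^{1/4}$ or $r>\log n$, both lower bounds are immediate. So assume $q\le n^{1/4}$ and $r\le\log n$, and set
$$N=\lfloor H/4\rfloor,\qquad \ell=\lfloor Hw/4\rfloor,\qquad m=\lceil\sqrt n\,\rceil .$$
Since $H\ge n^{3/4}$, we have $m!\le2^{\ell/4}$.

### 5.1 Hiding the Keys

In this subsection the random bits of the algorithm, if any, are fixed.

Choose $N$ objects of size at least $H+\lambda$, call them *keys*, and number them $1,\dots,N$. All other objects are strings of zeros. There are at least $Q2^{Hw}$ strings of the size of any key. So we can fix pairwise disjoint sets $Z_1,\dots,Z_N$, where $Z_x$ consists of at least $Q2^{Hw}/n$ nonzero strings of the size of key $x$.

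Independently for each $x$, choose a uniformly random *pool* $U_x\subseteq Z_x$ of $2^\ell$ strings, and a uniformly random $X_x\in U_x$. The string $X_x$ is the content of key $x$. The other strings of $U_x$ are *decoys*. Write $U=(U_x)_x$ and $X=(X_x)_x$.

For an ordering $\pi$ of $[1..N]$, define the order $\prec_{U,\pi}$ as follows. The strings outside the pools come first, in lexicographic order. The pools follow in the order $\pi$, each ordered lexicographically inside. This order does not depend on $X$, and a correct output determines $\pi$.

**Lemma 13.** With probability $1-o(1)$ over $U$ and $X$, there is no $\pi$ for which the run on input $X$ with order $\prec_{U,\pi}$ presents a decoy.

*Proof.* Draw $X$ first and the decoys afterwards. Let $\prec_{X,\pi}$ be the order defined as above from the singleton pools $\{X_x\}$. Over all $\pi$, the runs on $X$ with $\prec_{X,\pi}$ present at most $2nQ\cdot N!\le 2nQ\,2^{Hw/4}$ strings. These strings are determined before the decoys are drawn. Each becomes a decoy with probability at most $2^\ell n/(Q2^{Hw})$. So the probability that any of them does is at most $2n^22^{-Hw/2}=o(1)$.

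Suppose that none does. The orders $\prec_{X,\pi}$ and $\prec_{U,\pi}$ agree on all strings that are not decoys, so the two runs coincide for every $\pi$. ∎

This is the only use of the budget. It remains to bound how many keys a node can identify within their pools.

The *view* of a node in round $t$ consists of its input and the messages it has received up to that round. Comparator answers are not part of the view. Each view, including the empty view of round 0, has at most $2^\beta$ possible extensions by one round, for some $\beta=\Theta(nw)$.

Given $U$, a node can be run on any view $V$ with any order $\prec_{U,\pi}$. If its behavior becomes undefined, we let it halt. For each $\pi$, collect the first $m$ distinct pool strings that it presents, or all of them if there are fewer. Let $\Lambda_v(V)$ be the union of these collections over all $\pi$, for node $v$. We say that the view *exposes* key $x$ if $X_x\in\Lambda_v(V)$.

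By induction on $j$, the $(j+1)$th collected string is determined by $V$ and the relative order of the first $j$. Therefore
$$|\Lambda_v(V)|\le\sum_{j=0}^{m-1}j!\le m!\le2^{\ell/4}.\tag{1}$$
Let $h=\lceil4r\beta/\ell\rceil$. Then $h=O(q\log n)$, so $h<m$.

**Lemma 14.** For every $U$, with probability $1-o(1)$ over $X$, every possible view of every node exposes fewer than $h$ keys.

*Proof.* A fixed set $\Lambda_v(V)$ does not depend on $X$. By (1), it contains the contents of $h$ keys with probability at most $(2^{\ell/4}2^{-\ell})^h\le2^{-3r\beta}$. There are at most $nr2^{r\beta}$ pairs $(v,V)$. ∎

Call $(U,X)$ *typical* if the conclusions of Lemmas 13 and 14 both hold.

**Lemma 15.** Let $(U,X)$ be typical, and let $V$ be the view of $v$ in round $t$ of the run with $\prec_{U,\pi}$. Let $\pi'$ agree with $\pi$ on the keys exposed by $V$. Then running $v$ on $V$ with $\prec_{U,\pi'}$ reproduces its behavior through round $t$, including its outgoing messages and its output.

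*Proof.* No decoy is presented in the run with $\pi$. So the pool strings collected for $\pi$ are contents of exposed keys. There are fewer than $h<m$ of them, so they are all the pool strings that $v$ presents. Thus the two orders give the same answer to every call of $v$. ∎

### 5.2 Randomized Algorithms

*Proof of the lower bound of Theorem 3.* We sort $N$ elements with unknown order $\pi$ in Valiant's model. An *attempt* draws the random bits of the algorithm, $U$ and $X$. It fails at once if $(U,X)$ is not typical, a condition that does not involve $\pi$.

Otherwise the attempt simulates the network. Given the views of round $t$, it compares in one parallel round all pairs of keys that are exposed at the same node. This takes at most $p=nh^2$ comparisons. By Lemma 15, the outcomes determine the next views, and in round $r$ the output. One more round checks the proposed order by comparing consecutive elements.

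For every $\pi$, an attempt succeeds with probability at least $2/3-o(1)\ge1/2$. Repeating until success always sorts correctly, in at most $2(r+1)$ expected rounds. Since $p/N=O(q^3\log^2n)$ and $\log N=\Theta(\log n)$, Lemma 9 gives $r=\Omega(\log n/(\log q+\log\log n))$. ∎

### 5.3 Deterministic Algorithms

To remove the $\log\log n$ term, we use an adversary that refines an ordered partition of the keys by coloring a graph, as is customary in Valiant's model [Val75, AAV86].

The new difficulty is that keys can be exposed in bursts. A node may collect fragments or sums of many keys over many rounds, and then decode them all from one short message. The adversary must therefore separate keys that a node is only on its way to knowing.

**The adversary.** Fix $U$ such that $(U,X)$ is typical with probability $1-o(1)$ over $X$. By induction on $t$, simultaneously for all $X\in\prod_xU_x$, we define views $V_{v,t}(X)$ and an ordered partition $P_t(X)$ of $[1..N]$ into *blocks*. The partition $P_0$ has one block, $V_{v,0}$ is empty, and $V_{v,1}$ is the input of $v$.

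Suppose that the views of round $t$ are defined for all $X$. For $X'$ uniform in $\prod_xU_x$, let
$$p_{v,t}(x)=\Pr\big[X'_x=X_x \,\big|\, X'_y=X_y\text{ for all }y<x,\ V_{v,t}(X')=V_{v,t}(X)\big],$$
$$f_{v,t}(x)=\max\Big\{0,\ 1+\frac{\log p_{v,t}(x)}{\ell}\Big\}\in[0,1].$$
We regard $f_{v,t}(x)$ as the fraction of key $x$ that $v$ knows. Note that $f_{v,0}=0$. For a partition $P$ define, summing over ordered pairs,
$$\Phi_t(P)=\sum_v\ \sum_{K\in P}\ \sum_{x,y\in K,\ x\ne y}f_{v,t}(x)f_{v,t}(y).$$
Round $t$ has three steps. All choices follow a fixed rule.

1. Cut each block of $P_{t-1}$ into two sides, numbered 0 and 1, so that the resulting partition $P'_t$ satisfies $\Phi_t(P'_t)\le\Phi_t(P_{t-1})/2$. Such cuts exist, because random cuts achieve this in expectation.
2. Join two keys by an edge if they lie in the same block of $P'_t$ and some view $V_{v,t}$ exposes both. Color this graph greedily, so that key $x$ has a color in $[1..\deg_t(x)+1]$. Obtain $P_t$ by replacing each block of $P_{t-1}$, in place, with its classes of equal side and color.
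3. Let $\pi_t$ follow $P_t$, breaking ties by index. If $t<r$, run each node $v$ on $V_{v,t}$ with $\prec_{U,\pi_t}$, and append the messages it sends for round $t+1$ to the views of their recipients.

**Lemma 16.** If $(U,X)$ is typical, then every block of $P_r$ is a singleton.

*Proof.* Let $\pi$ be any ordering that follows $P_r$. The keys exposed by $V_{v,t}$ lie in different blocks of $P_t$, so $\pi$ and $\pi_t$ agree on them. By Lemma 15 and induction on $t$, the run on $X$ with $\prec_{U,\pi}$ has exactly the views $V_{v,t}$. By the same lemma, its output is the same for all such $\pi$. A correct output determines $\pi$, so there is only one such ordering. ∎

The next lemma shows that knowledge changes slowly, even when exposure comes in bursts.

**Lemma 17.** There is a number $b$ with $1\le b=O(q)$ such that, with probability $1-o(1)$ over $X$, the following hold for all $v$ and all $t\in[1..r]$.

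1. If $V_{v,t}$ exposes $x$, then $f_{v,t}(x)\ge1/2$.
2. $\sum_x|f_{v,t}(x)-f_{v,t-1}(x)|\le b$.

*Proof.* There are at most $n^2\log n$ triples $(v,t,x)$. Fix one, and condition on $V_{v,t}$ and on $X_1,\dots,X_{x-1}$.

For the first claim, the set $\Lambda_v(V_{v,t})$ is now fixed. By (1), those of its strings that have conditional probability below $2^{-\ell/2}$ of being $X_x$ have total probability at most $2^{-\ell/4}$. A union bound over the triples proves the claim.

For the second claim, let $\rho(x)=\log(p_{v,t}(x)/p_{v,t-1}(x))$. The view $V_{v,t}$ determines $V_{v,t-1}$. So the conditional expectation of $2^{-\rho(x)}$ is
$$\sum_z\Pr[X_x=z\mid X_1,\dots,X_{x-1},V_{v,t-1}]\le1,$$
where $z$ ranges over the values still possible under the conditioning. By Markov's inequality, $\rho(x)\ge-3\log n$ except with probability $n^{-3}$.

Now drop the conditioning, and write $\Pr[V_{v,t}]$ for the probability of the view that occurs. The view is a function of $X$, so the chain rule gives $\prod_xp_{v,t}(x)=2^{-N\ell}/\Pr[V_{v,t}]$. Hence
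$$\sum_x\rho(x)=\log\frac1{\Pr[V_{v,t}\mid V_{v,t-1}]}.$$
A view has at most $2^\beta$ extensions, so this sum exceeds $\beta+3\log n$ with probability at most $n^{-3}$. By a union bound, with probability $1-o(1)$ we have, for all $v$ and $t$,
$$\sum_x|\rho(x)|\le\sum_x\rho(x)+6N\log n=O(nw).$$
Finally, $|f_{v,t}(x)-f_{v,t-1}(x)|\le|\rho(x)|/\ell$ and $\ell=\Theta(Hw)$. ∎

From now on, fix an $X$ for which $(U,X)$ is typical and the conclusions of Lemma 17 hold.

**Lemma 18.** For every $t\in[1..r]$, $\sum_x\deg_t(x)\le40nb^2$.

*Proof.* Fix a node $v$. Write $f=f_{v,t-1}$ and $\Delta=|f_{v,t}-f_{v,t-1}|$, and let $f(K)$ and $\Delta(K)$ be their sums over a block $K\in P_{t-1}$. Let $\phi$ be the contribution of $v$ to $\Phi_{t-1}(P_{t-1})$.

Since $f\le1$, every block satisfies $f(K)^2\le\phi+f(K)$, and so $f(K)\le1+\sqrt\phi$. Also $\sum_K\Delta(K)\le b$. The contribution of $v$ to $\Phi_t(P_{t-1})$ is therefore at most
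$$\phi+\sum_K\big(2f(K)\Delta(K)+\Delta(K)^2\big)\le\phi+2b(1+\sqrt\phi)+b^2\le\tfrac32\phi+5b^2 .$$
The last step uses $2b\sqrt\phi\le\phi/2+2b^2$ and $b\ge1$. Summing over $v$ and applying step 1 of the adversary gives
$$\Phi_t(P_t)\le\Phi_t(P'_t)\le\tfrac34\,\Phi_{t-1}(P_{t-1})+\tfrac52\,nb^2 .$$
Since $\Phi_0(P_0)=0$, induction yields $\Phi_t(P'_t)\le10nb^2$. By the first part of Lemma 17, each ordered pair of adjacent keys contributes at least $1/4$ to $\Phi_t(P'_t)$. ∎

*Proof of the lower bound of Theorem 2.* In round $t$, label key $x$ with the positive integer $\kappa_t(x)=2\cdot\text{color}-\text{side}$. The label determines both the color and the side. So two keys with the same $r$ labels lie in the same block of $P_r$. By Lemma 16, all keys have different label sequences.

We have $\kappa_t(x)\le2\deg_t(x)+2$. By Lemma 18, the average label in each round is at most
$$\alpha=\lceil 2+80nb^2/N\rceil=O(q^3).$$
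Hence at least $N/2$ keys satisfy $\sum_t\kappa_t(x)\le2\alpha r$. The number of sequences of $r$ positive integers with sum at most $2\alpha r$ is $\binom{2\alpha r}{r}\le(2e\alpha)^r$. Therefore
$$r\ge\frac{\log(N/2)}{\log(2e\alpha)}=\Omega\!\left(\frac{\log n}{\log(2n/H)}\right).\qquad∎$$
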